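\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Floor}{\mathrm{Floor}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Error Floor of Preference Data for Post-Training}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Dai and Awasthi showed that post-training on ordinal feedback can be far from optimal. They argued that the main casualties are \emph{robust} strategies, which rarely fail but often lose head-to-head comparisons. We determine how well any algorithm can elicit such strategies. Suppose that a labeler ranks $k$ responses per query, that some available policy fails with probability at most $\eta$, and that a fraction $\rho\in[0,1]$ of each policy's average risk is present on every query. The best failure rate that unlimited data can guarantee is $\Theta(\min\{1,(\eta+k^{-2})/\rho\})$, independently of model size. For $\eta=0$ and $\rho<1$ there is a sharp threshold at $\min\{1/2,\lambda_k/\rho\}$, where $\lambda_k\sim5.78/k^2$ is the first node of a Gaussian quadrature rule. Above it, rankings are as sample-efficient as exact rewards, up to a factor independent of the model. Below it, their cost grows at least quadratically in the coverage coefficient, where that of a verifier grows linearly. The optimal algorithm uses rewards that are not monotone in rank. By contrast, in a simple model of reasoning effort, we show that an arbitrarily slight taste for brevity holds win-rate optimization at $50\%$ accuracy, unless the least effort already does better.
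\end{abstract}

\section{Introduction}
Reinforcement learning against a verifier can teach a language model to check its work. It is less clear whether human preferences can. Zhao, Dai and Awasthi~\cite{ZDA} proved that even unlimited noiseless preference data can leave a model with $m$ circuits a factor $\Omega(\sqrt m)$ from optimal. Their experiments suggest where this matters. A strategy that backtracks is seldom wrong, but whenever a direct answer happens to be right, the labeler prefers the direct answer. They saw no straightforward way to elicit such strategies from preferences unless one knows in advance which behaviors to reward.

Their lower bound does not settle this issue, because its hard instances contain no strategy that does well on most queries. So suppose that the pretrained model \emph{does} contain a reliable strategy, and that the labeler always ranks successes above failures. How reliable a model can be learned from the rankings, and at what cost relative to a verifier?

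We answer this question for arbitrary finite policy classes. Besides the failure rate $\eta$ of the best policy, two quantities govern the answer. One is the number $k$ of responses ranked per query. The other is the share $\rho$ of a policy's risk that recurs on every query, as slips in sampling do. With unlimited data, the optimal guarantee on the failure rate is
\[
\Theta\Big(\min\Big\{1,\frac{\eta+k^{-2}}{\rho}\Big\}\Big)
\]
(Theorem~\ref{thm:floor}). Robust strategies can therefore be learned without cardinal scores and without knowing what they look like. The price is that rankings must get longer as the target gets more demanding.

When a perfect strategy exists, we locate exactly the point at which preference data stops being as good as rewards (Theorem~\ref{thm:sharp}). Consider $N$ policies with coverage coefficient $C$. Every failure rate above $\min\{1/2,\lambda_k/\rho\}$ takes $\Theta(C\log N)$ rankings, and exact utilities would not improve this order. Every failure rate below it takes $\Omega(C^2\log N)$ rankings, if it can be reached at all. Here $\lambda_2=1/2$, $\lambda_3=1/3$, $\lambda_4\approx0.21$ and $\lambda_8\approx0.07$.

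The usual win-rate objective gains nothing from longer rankings. In a model where more effort buys more accuracy and the labeler slightly prefers shorter answers, all of its equilibria are wrong about half the time, unless the least effort already does better (Theorem~\ref{thm:half}). This proves a quantitative form of the suppression observed in~\cite{ZDA}.

On the technical side, a ranking of $k$ responses measures polynomials of degree $k-1$ in a response's quantile under the current policy. A robust strategy is one that avoids the lowest quantiles, and orthogonal polynomials describe how small an avoided interval can be detected. Turning this into an algorithm requires learning in a $k$-player game without computing its equilibrium. The lower bounds must also defeat algorithms that use the full joint law of the ranking.

\subsection{Related works}
\paragraph{Understanding RLHF.}
Bradley--Terry reward learning orders responses by Borda score~\cite{SLH}. Self-play methods seek a policy that wins at least half the time against any other~\cite{DHS,MVC,SDK}. If a perfect policy exists, this property immediately bounds the failure rate by $1/2$, which is the baseline for our upper bounds. Recent methods train on rewards that are linear in within-group rank~\cite{Arena} or on risk-sensitive preference games~\cite{HGMR}. Gao et al.~\cite{GSHH} relate group-dependent rewards to symmetric equilibria of a tournament. Our question is what any use of rankings can achieve.

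\paragraph{Reasoning and contests.}
Our case study is a variant of the \emph{silent duel}~\cite{Karlin}, whose equilibrium misses with probability $1/2$. Alpern and Howard~\cite{AH} solve its many-player winner-take-all form. The value $1/2$ and the undercutting argument come from that literature. Theorem~\ref{thm:half} adds the connection to post-training and covers heterogeneous queries, other increasing rewards and approximate equilibria.

\paragraph{Social choice theory and distortion.}
G\"olz, Haghtalab and Yang~\cite{GHY} bound the distortion caused by disagreement among labelers; see~\cite{survey} for later work. Known remedies for ordinal information loss use value queries~\cite{ABFV} or comparisons between sums of utilities~\cite{BBDS,GGM}. Our feedback depends only on the order of individual responses. Bentert and Skowron~\cite{BS} and Halpern, Hossain and Tucker-Foltz~\cite{HHT} identify the positional scoring rules that can be computed from short rankings, which are the discrete counterparts of our polynomials. The latter also construct indistinguishable profiles. Their results concern exact winners, whereas we need quantitative bounds on failure rates and on sample size.

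\section{A formal perspective on robust strategies}
\paragraph{Formal model.}
Let $\cR$ be a finite set of responses. A \emph{query} $q=(x,u,\tau)$ consists of a prompt $x$, a utility $u:\cR\to\mathbb R$ and a quality bar $\tau$. A response $y$ \emph{fails} if $u(y)<\tau$. Utilities are otherwise arbitrary, so they may express any tastes in length or style. Queries are drawn from an unknown distribution $\cD$. Several queries may share a prompt, just as several queries share an internal representation in~\cite{ZDA}.

A policy $\pi$ maps prompts to distributions over $\cR$. Its failure rates are
\[
\err_q(\pi)=\Pr_{y\sim\pi(\cdot\mid x)}[u(y)<\tau],\qquad \err(\pi)=\E_{q\sim\cD}\,\err_q(\pi).
\]
Post-training chooses from a known class $\Pi$ of $N\ge2$ policies. The class has \emph{coverage coefficient} $C$ if a known base policy $\pi_0$ satisfies $\pi(y\mid x)\le C\pi_0(y\mid x)$ for all $\pi\in\Pi$, $x$ and $y$. For example, the deterministic routers of~\cite{ZDA}, with $m$ circuits, representations $\mathcal Z$ and representation maps $\Phi$, have $C=m$ and $\log N\le\log|\Phi|+|\mathcal Z|\log m$. A \emph{mixture} $p$ over $\Pi$ draws a fresh member of $\Pi$ for each response.

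\begin{definition}\label{def:instance}
For $\eta,\rho\in[0,1]$, the distribution $\cD$ is an \emph{$(\eta,\rho)$-instance} if
\begin{enumerate}
\item[(a)] some $\pi^*\in\Pi$ has $\err(\pi^*)\le\eta$, and
\item[(b)] $\err_q(\pi)\ge\rho\,\err(\pi)$ for every $\pi\in\Pi$ and almost every $q$.
\end{enumerate}
\end{definition}

Condition (b) passes to mixtures by linearity. It is vacuous at $\rho=0$, which covers deterministic circuits. At $\rho=1$ each policy is equally likely to fail on every query. Intermediate values allow some queries to be much harder than others. We read $a/0$ as $\infty$ for $a>0$.

\paragraph{Optimization with preference data.}
In each round the algorithm sees the prompt of a fresh query and submits any $k\ge2$ responses. It receives their ranking by $u$, with ties broken uniformly at random. It may be adaptive and randomized, it knows $\eta$ and $\rho$, and it never observes whether a response failed. As in~\cite{ZDA}, it finally returns a member $\hat\pi$ of the class. It \emph{guarantees} $\beta$ if $\E\,\err(\hat\pi)\le\beta$ on every $(\eta,\rho)$-instance.

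Let $\Floor(k,\eta,\rho)$ be the infimum of the $\beta$ that can be guaranteed for every finite class, using any finite number of rounds.

\section{The error floor of preference data}
We first describe what a ranking measures. The \emph{quantile} of a response $y$ against a mixture $p$ on query $q$ is
\[
X=\Pr_{y'\sim p}[u(y')<u(y)]+U\cdot\Pr_{y'\sim p}[u(y')=u(y)],
\]
where $U$ is an independent uniform variable on $[0,1]$ that breaks ties. If $y\sim p$, then $X$ is uniform. Also,
\begin{equation}\label{eq:success}
X\ge\err_q(p)\quad\text{whenever $y$ does not fail.}
\end{equation}

\begin{definition}[Advantage]
For $w:[0,1]\to\mathbb R$ with $\int_0^1w=0$, let $A(\pi,p)=\E\,w(X)$, where $q\sim\cD$, $y\sim\pi$, and $X$ is the quantile of $y$ against $p$. A mixture $p$ is a \emph{$\gamma$-equilibrium} if $A(\pi,p)\le\gamma$ for all $\pi\in\Pi$.
\end{definition}

Note that $A(p,p)=0$. Now rank $y$ together with $k-1$ draws from $p$, and pay it a \emph{rank reward} $r_j$ if exactly $j$ of them fall below it. Given $X=v$, the expected payment is
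\begin{equation}\label{eq:bernstein}
w(v)=\sum_{j=0}^{k-1}r_j\binom{k-1}{j}v^j(1-v)^{k-1-j}.
\end{equation}
This is a bijection between rank rewards summing to zero and polynomials of degree at most $k-1$ integrating to zero. Rewards that increase linearly with rank give $w(v)\propto v-1/2$ for every $k$. Their advantage is the centered win rate.

\subsection{Warm-up: Two responses versus three}
\begin{example}\label{ex:warm}
There are $m$ policies, each uniform on its own two responses. Every query sorts the responses into three tiers, in uniformly random order within each tier. Both responses of an unknown policy $\pi^*$ lie in the middle tier. Each other policy independently has a random one of its responses in the top tier and the other in the bottom tier. Exactly the bottom tier fails.
\end{example}

This is a $(0,1)$-instance in which every policy but $\pi^*$ fails half the time. Every pairwise comparison is a fair coin. Hence no algorithm with $k=2$ guarantees less than $(1-1/m)/2$.

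With $k=3$, pay $-1$ to the worst response, $+1$ to the middle one and $0$ to the best. Against the uniform mixture of the unreliable policies, $\pi^*$ has advantage $1/4$ and the others have advantage $0$. In fact this reward has $w(v)=(3v-1)(1-v)$, which is nonnegative on $[1/3,1]$. By \eqref{eq:success}, it never disadvantages a perfect policy while the current policy fails at least a third of the time on each query. This holds whatever the labeler thinks of the perfect policy's style.

\subsection{A general bound}
\begin{theorem}\label{thm:floor}
There are universal constants $c_1,c_2>0$ such that, for all $k\ge2$ and $\eta,\rho\in[0,1]$,
\[
c_1\min\Big\{1,\frac{\eta+k^{-2}}{\rho}\Big\}\le\Floor(k,\eta,\rho)\le c_2\min\Big\{1,\frac{\eta+k^{-2}}{\rho}\Big\}.
\]
The upper bound is guaranteed with $O_{k,\eta}(C\log N)$ rankings. Moreover, $\Floor(k,0,\rho)=1/2$ if $k=2$ or $\rho=0$.
\end{theorem}

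Once $k\ge1/\sqrt\eta$, preference data thus attains $O(1/\rho)$ times the benchmark failure rate $\eta$, however large the model is. Neither long rankings nor recurring risk suffices alone. If $k=2$ or $\rho=0$, the floor is $1/2$ even when a perfect policy is available.

All omitted proofs are in Appendix~\ref{app}. For the upper bound, we choose a polynomial that gives $\pi^*$ a positive advantage against every unreliable mixture. Any equilibrium is then reliable, but we do not need to find one. We solve the game on a small random pool of policies and double the weight of the few policies that beat the solution. The weight of $\pi^*$ doubles in most rounds where the solution is unreliable, so such rounds are rare.

For the lower bound, we move $j$ responses of every policy but one to the bottom of the order. The law of a $k$-wise ranking is a polynomial of degree at most $k$ in $j$. Extrapolating it to $j=0$ expresses any preference profile as a signed combination of profiles in which the spared policy is the robust one. A geometric series removes the negative coefficients, for all choices of that policy at once.

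\subsection{A sharp threshold for matching rewards}
Let $J_k$ be the orthogonal polynomial of degree $\lfloor k/2\rfloor$ on $[0,1]$ for the weight $\omega_k(v)=1$ when $k$ is even, and $\omega_k(v)=1-v$ when $k$ is odd. For even $k$ it is a shifted Legendre polynomial. Let $\lambda_k$ be its smallest zero. Then $k^2\lambda_k\to5.783\ldots$, the square of the first zero of the Bessel function of order zero~\cite[Theorem 8.1.1]{Szego}.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$k$&2&3&4&5&6&8&16\\
$\lambda_k$&0.500&0.333&0.211&0.155&0.113&0.069&0.020\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:sharp}
Fix $k\ge2$, $\rho\in[0,1]$ and $\eta=0$, and let $\alpha=\min\{1/2,\lambda_k/\rho\}$.
\begin{enumerate}
\item[(i)] For every class and every $\eps\in(0,1)$, one can guarantee $\alpha+\eps$ with $O_k\big((C\eps^{-4}+\eps^{-O(k)})\log N\big)$ rankings.
\item[(ii)] If $\rho<1$ and $0\le\beta<\alpha$, guaranteeing $\beta$ requires $\Omega(C^2\log N)$ rankings.
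\item[(iii)] If $\rho<1$ and $0\le\beta<1$, guaranteeing $\beta$ requires $\Omega(C\log N)$ rounds, even if each round reveals the bar and the exact utilities of all $k$ responses.
\end{enumerate}
Each lower bound holds for some class of size $N$ and coverage $C$, for all integers $C\ge C_0$ and $N\ge C^{10}$. The value $C_0$ and the constants in $\Omega(\cdot)$ depend only on $k,\rho,\beta$.
\end{theorem}

For comparison, a verifier reaches any fixed $\beta>0$ in $O(C\log N)$ rounds. One samples from $\pi_0$ and discards every policy that could have produced an observed failure. A policy $\pi$ is discarded with probability at least $\err(\pi)/C$ per round. So $\alpha$ is exactly the failure rate at which rankings and verifiers separate.

Part (ii) places the robust policy's responses at a random quadrature node. A ranking that contains only one of them is then exactly uniform. The algorithm learns something only when it guesses two of them at once.

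\paragraph{Why the rewards are not monotone.}
A nonzero, nondecreasing rank reward that sums to zero is a nonnegative combination of the rewards $\one[j\ge i]-(k-i)/k$ for $1\le i<k$. By Markov's inequality, the $i$th of these has $w(v)\le(k-1)v/i-(k-i)/k$. This is negative for $v<1/k$. Once the failure rate on each query is below $1/k$, every monotone reward therefore penalizes a perfect policy whose responses rank just above the failures.

\paragraph{Ranking across queries.}
Deterministic circuits generally have $\rho=0$. This obstacle disappears if the labeler can rank responses to $k$ \emph{different} queries by utility.

\begin{corollary}\label{cor:cross}
Suppose that rankings may contain responses to $k$ independent queries, and that the bar $\tau$ is common to all queries. Then the upper bounds of Theorems~\ref{thm:floor} and~\ref{thm:sharp} hold with $\rho=1$, without condition (b). In particular, in the routing model of~\cite{ZDA} with $u\ge0$, a total of $O_{k,\eps}(m(\log|\Phi|+|\mathcal Z|\log m))$ such rankings yields expected utility at least
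\[
(1-\lambda_k-\eps)\max_{M}\min_q u(q,M(q)),
\]
where $M$ ranges over deterministic routers.
\end{corollary}

\section{Reasoning as a case study}
We now show that a constant failure rate arises without any adversarial construction.

\subsection{Effort as a reasoning strategy}
An \emph{effort ladder} consists of circuits $\Pi=\{s_1,\dots,s_m\}$ with
\[
\err_q(s_1)\ge\err_q(s_2)\ge\dots\ge\err_q(s_m)=0\quad\text{for every }q.
\]
Circuit $s_i$ might check its work $i$ times. Its response has utility $\one[\text{correct}]-ci$, where $0<c<1/m$, and the bar is $0$. The labeler thus puts correctness first and uses length only to break ties. Let $\delta=\max_i\{\err(s_i)-\err(s_{i+1})\}$ be the largest step of the ladder.

\subsection{Win rates stop at one half}
\begin{theorem}\label{thm:half}
Consider any effort ladder and any $\gamma\in[0,1]$. Every $\gamma$-equilibrium $p$ for the win-rate reward $w(v)=v-1/2$ satisfies
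\[
\big|\err(p)-\min\{\tfrac12,\err(s_1)\}\big|\le4\delta+8\sqrt\gamma .
\]
If the failure probabilities do not depend on $q$, the same holds for every differentiable $w$ with $\int_0^1w=0$ and $0<\kappa\le w'\le1$, with $1/2$ replaced by the zero of $w$ and the right side divided by $\kappa^2$.
\end{theorem}

The first statement covers Nash learning, the averaged iterates of no-regret self-play, and the equilibria of linear rank rewards at any group size. Exact equilibria are also the mixtures supported on the Borda winners computed against themselves. The second statement covers nonlinear rewards with $w(1-v)=-w(v)$, whose zero is again $1/2$.

The conclusion does not depend on the length penalty $c$ or on how quickly effort pays off. For example, let $\err_q(s_i)=1-i/m$ on every query. Maximizing utility selects $s_m$, which never fails. Every exact win-rate equilibrium fails with probability $1/2\pm4/m$. With the same labeler ranking eight responses, Theorem~\ref{thm:sharp} gives a failure rate below $7\%$.

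\section{Discussion}
Preference data can suppress robust strategies for three separate reasons. The objective may reward the wrong quantiles, which a different rank reward repairs. The rankings may be too short, which no amount of data repairs. Or the risk may be confined to particular queries, which calls for comparisons across queries.

The upper bounds are statistical. The algorithm keeps a weight for each policy, and its constants grow at least exponentially with $k$. It controls failures and makes no promise about style among successes. The lower bounds assume one ranking per query. An efficient implementation remains open, as do the exact threshold for $\eta>0$ and the exact constant in the unlimited-data floor for $k\ge3$ and $\rho>0$.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of the upper bounds}
The first lemma turns a suitable rank reward into an algorithm. It combines sparse equilibria~\cite{LMM}, the idea of tolerating rare profitable deviations~\cite{DGHS}, and weight doubling~\cite{Littlestone,Clarkson}.

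\begin{lemma}\label{lem:alg}
Let $r\in[-1,1]^k$ be a rank reward summing to zero, and let $\gamma,\eps\in(0,1]$. Suppose some $\pi^*\in\Pi$ has $A(\pi^*,p)\ge\gamma$ for every mixture with $\err(p)>\beta$. Then an algorithm given $r,\gamma,\eps$ achieves $\E\,\err(\hat\pi)\le\beta+\eps$, and the number of rankings it uses is
\[
O\Big(\Big(\frac{C}{\gamma^2\eps^2}+\Big(\frac{k}{\gamma\eps}\Big)^{O(k)}\Big)\log N\Big).
\]
\end{lemma}

\begin{proof}
Let $G(\pi_1;\pi_2,\dots,\pi_k)$ be the expected reward of the first response when the $i$th is drawn from $\pi_i$. It is multilinear and symmetric in its last $k-1$ arguments, and $A(\pi,p)=G(\pi;p,\dots,p)$.

Set $\sigma=\eps/16$ and $T=\lceil4\ln N/\eps\rceil$. Choose $n\ge3$ and $s=\lceil129k^2\gamma^{-2}\ln n\rceil<n$ such that $n^se^{-\sigma(n-s)}\le\sigma$. This is possible with $n$ polynomial in $k/(\gamma\eps)$. Give every policy weight $1$. In each phase $t=1,\dots,T$, let $\mu_t$ be the normalized weights and do the following.
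\begin{enumerate}
\item Draw a pool $\pi_1,\dots,\pi_n$ independently from $\mu_t$.
\item Estimate $G$ on each of the $n^k$ tuples from the pool, using $\lceil128\gamma^{-2}\ln(2n^k/\sigma)\rceil$ rankings per tuple.
\item For $I\in[n]^s$ let $p_I=\frac1s\sum_{a=1}^s\pi_{I_a}$. Let $p_t$ be a mixture $p_I$ that minimizes the resulting estimate of $\max_iA(\pi_i,p_I)$.
\item Collect $\lceil16C/(\gamma^2\sigma)\rceil$ rankings of one response $y\sim\pi_0$ with $k-1$ responses from $p_t$. For each $\pi\in\Pi$, average the reward of $y$ times $\pi(y\mid x)/\pi_0(y\mid x)$. Double the weight of $\pi$ if this average exceeds $3\gamma/4$.
\end{enumerate}
Finally, choose $t$ uniformly and return $\hat\pi\sim p_t$. The number of rankings is as claimed.

\paragraph{Solving the pool.}
A finite symmetric game has a symmetric equilibrium~\cite{Nash}. So some mixture $p^\circ$ of the pool has $A(\pi_i,p^\circ)\le A(p^\circ,p^\circ)=0$ for all $i$. Draw the entries of $I$ independently from $p^\circ$, and expand $A(\pi_i,p_I)$ as an average of $s^{k-1}$ values of $G$. Terms that use distinct positions of $I$ have nonpositive mean. The other terms form at most a $k^2/s\le\gamma/8$ fraction.

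Changing one entry of $I$ changes the average by at most $2k/s$. McDiarmid's inequality gives
\[
\Pr[A(\pi_i,p_I)>\gamma/4]\le\exp\big(-s\gamma^2/(128k^2)\big)<1/n.
\]
Hence some $I$ has $\max_iA(\pi_i,p_I)\le\gamma/4$. By Hoeffding's inequality, all estimates in step 2 are within $\gamma/8$ with probability at least $1-\sigma$. In that case $\max_iA(\pi_i,p_t)\le\gamma/2$.

\paragraph{Passing from the pool to the class.}
Fix $I$ and condition on the pool members that it indexes. If $\mu_t\{\pi:A(\pi,p_I)>\gamma/2\}>\sigma$, the remaining members all miss this set with probability at most $e^{-\sigma(n-s)}$. A union bound over $I$ shows that, with probability at least $1-2\sigma$,
\[
\mu_t\{\pi:A(\pi,p_t)>\gamma/2\}\le\sigma .
\]

\paragraph{Counting unreliable phases.}
Each summand in step 4 has mean $A(\pi,p_t)$ and second moment at most $C$. By Chebyshev's inequality, a policy with advantage at most $\gamma/2$ is doubled with probability at most $\sigma$. One with advantage at least $\gamma$ is doubled with probability at least $1-\sigma$.

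The expected $\mu_t$-mass doubled in a phase is therefore at most $4\sigma$. The final total weight $W$ satisfies $\E\ln W\le\ln N+4\sigma T$. Let $B$ count the phases with $\err(p_t)>\beta$. The weight of $\pi^*$ is at most $W$, so
\[
\tfrac12\E B\le(1-\sigma)\ln2\cdot\E B\le\ln N+4\sigma T.
\]
Thus $\E B/T\le\eps$, and $\E\,\err(\hat\pi)\le\beta+\eps$.
\end{proof}

The second lemma supplies the reward.

\begin{lemma}\label{lem:poly}
Let $h$ be a nonzero polynomial of degree at most $k-2$ with $0\le h\le1$ on $[0,1]$. Put $H=\int_0^1h$ and $\bar v=H^{-1}\int_0^1vh(v)\,dv$. For $t\in(\bar v,1]$, let
\[
w(v)=(v-t)h(v)+(t-\bar v)H.
\]
Then $\int_0^1w=0$. On any $(\eta,\rho)$-instance, every mixture with $\err(p)>t/\rho$ has $A(\pi^*,p)\ge(t-\bar v)H-t\eta$.
\end{lemma}

\begin{proof}
The integral vanishes by the definition of $\bar v$. Condition (b) gives $\err_q(p)\ge t$ almost surely. By \eqref{eq:success}, the quantile of a response from $\pi^*$ is below $t$ with probability at most $\eta$. Finally, $w(v)\ge(t-\bar v)H-t\,\one[v<t]$.
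\end{proof}

By \eqref{eq:bernstein}, this $w$ comes from a rank reward. We rescale that reward into $[-1,1]^k$ before applying Lemma~\ref{lem:alg}. The scale can be chosen to depend only on $k$ and $h$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
If $\rho\le2\lambda_k$, use $r_j=2j/(k-1)-1$, so that $w(v)=2v-1$. By \eqref{eq:success}, $A(\pi^*,p)\ge2\,\err(p)-1$. This is at least $\eps$ when $\err(p)>\alpha+\eps/2$.

Otherwise, let $h$ be $\omega_k(v)\,(J_k(v)/(v-\lambda_k))^2$, scaled to have maximum $1$ on $[0,1]$. It has degree $k-2$. Since $J_k$ is orthogonal to $J_k(v)/(v-\lambda_k)$, we have $\int_0^1(v-\lambda_k)h=0$, so $\bar v=\lambda_k$. Take $t=\lambda_k+\rho\eps/2$. Lemma~\ref{lem:poly} gives advantage at least $\lambda_kH\eps$ when $\err(p)>\alpha+\eps/2$.

In both cases, apply Lemma~\ref{lem:alg} with $\gamma=\Omega_k(\eps)$ and accuracy $\eps/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:floor}]
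We may assume $\rho>0$ and $\eta\le1/64$, as the claim is otherwise trivial. Let $d=\min\{\lfloor(k+1)/3\rfloor,\lfloor1/(8\sqrt\eta)\rfloor\}\ge1$. Then $d^{-2}\le256(\eta+k^{-2})$. Define the Jackson-type kernel
\[
h(\sin^2\phi)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^6,\qquad0\le\phi\le\pi/2.
\]
It is a polynomial of degree $3(d-1)\le k-2$, and $0\le h(v)\le\min\{1,(d^2v)^{-3}\}$. For $v\le d^{-2}$ we have $d\phi\le\pi/2$, so $h(v)\ge(2/\pi)^6\ge1/16$. Therefore
\[
H\ge\frac1{16d^2}\ge4\eta,\qquad\int_0^1vh(v)\,dv\le\frac3{2d^4},\qquad\bar v\le\frac{24}{d^2}.
\]
Let $t=48/d^2$. We claim that $2t/\rho$ can be guaranteed, which is trivial if $t>1$. Otherwise Lemma~\ref{lem:poly} gives advantage at least $tH/4$ whenever $\err(p)>t/\rho$. Apply Lemma~\ref{lem:alg} with $\eps=t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cross}]
Regard a pair $(q,y)$, with $q\sim\cD$ and $y\sim\pi(\cdot\mid x)$, as the response of $\pi$ to a single artificial query. Failure rates and density ratios are unchanged, and condition (b) holds with $\rho=1$. The algorithm uses policies only through samples and density ratios, and its analysis does not need finiteness of $\cR$. For the last claim, take $\tau=\max_M\min_qu(q,M(q))$, so that $\eta=0$. The algorithm does not need to know $\tau$.
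\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:floor}}
Fix $m\ge2$, and set $D=4m^2+1$ and $L=Dk^2$. We consider measures on total orders of $[m]\times[L]$, and call $\{\theta\}\times[L]$ \emph{block} $\theta$. Write $Y\equiv Y'$ if two measures induce the same measure on the rankings of every set of $k$ responses.

\begin{lemma}\label{lem:hide}
There are probability measures $S_1\equiv\dots\equiv S_m$ such that, under $S_\theta$:
\begin{enumerate}
\item the lowest $m-1$ responses always consist of one from each block other than $\theta$;
\item the expected fraction of block $\theta'$ that lies below all of block $\theta$ is the same for every $\theta'\ne\theta$, and is at least $(1-1/m)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Defining a demotion.}
For $0\le j\le L$, define a Markov operator $P_\theta^j$ as follows. Independently label each block other than $\theta$ by a uniformly random bijection with $[L]$. The responses labeled $i$ form layer $i$. Move layers $1,\dots,j$ to the bottom in that order, with layer $1$ lowest and a uniformly random order inside each layer. Keep the relative order of all other responses. Note that $P_\theta^0$ is the identity.

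Fix an initial order and $k$ responses, of which $n_b$ lie in block $b$. A \emph{pattern} specifies which of them move and the weak order of their labels. Suppose a feasible pattern uses $r$ distinct layers and leaves $s_b$ of the responses in block $b$ unmoved. In terms of falling factorials, its probability is
\[
\binom jr\prod_{b\ne\theta}\frac{(L-j)_{s_b}}{(L)_{n_b}},
\]
a polynomial in $j$ of degree at most $k$. Given the pattern, the law of the ranking does not depend on $j$. So for any measure $Y$, the $k$-wise marginals of $P_\theta^jY$ are polynomials in $j$ of degree at most $k$.

\textbf{Extrapolating to zero.}
Use the nodes $j_0=1$ and $j_i=Di^2$ for $1\le i\le k$; quadratically spaced nodes are borrowed from~\cite{Spalek}. Lagrange interpolation gives $Y\equiv\sum_i\ell_iP_\theta^{j_i}Y$, where $\ell_i=\prod_{l\ne i}j_l/(j_l-j_i)$ and $\sum_i\ell_i=1$. We have $\ell_0>0$, and for $i\ge1$,
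\[
|\ell_i|=\frac1{Di^2-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{(D-1)i^2}.
\]
The negative coefficients thus have total magnitude $a\le4/(D-1)=m^{-2}$. Put
\[
P_\theta^+=\sum_{\ell_i>0}\ell_iP_\theta^{j_i},\qquad P_\theta^-=\sum_{\ell_i<0}|\ell_i|P_\theta^{j_i}.
\]
These positive operators multiply total mass by $1+a$ and $a$ respectively, and
\begin{equation}\label{eq:swap}
Y+P_\theta^-Y\equiv P_\theta^+Y\quad\text{for every }Y.
\end{equation}

\textbf{Removing the negative part.}
Let $Y_0$ be uniform on the orders in which every block is contiguous. Define the probability measure
\[
S=(1-ma)\sum_{n\ge0}\Big(\sum_{\theta=1}^mP_\theta^-\Big)^nY_0,\qquad\text{so that}\qquad S=(1-ma)Y_0+\sum_\theta P_\theta^-S.
\]
Then $Y_\theta:=S-P_\theta^-S\ge(1-ma)Y_0$. By \eqref{eq:swap},
\[
S=Y_\theta+P_\theta^-Y_\theta+P_\theta^-P_\theta^-S\equiv P_\theta^+Y_\theta+P_\theta^-P_\theta^-S=:S_\theta .
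\]
The measure $S_\theta$ is nonnegative and has mass $(1+a)(1-a)+a^2=1$. In each of its terms the last operator applied is some $P_\theta^j$ with $j\ge1$, which gives property 1.

The construction is symmetric in the blocks other than $\theta$. Under $Y_0$, block $\theta'$ lies below block $\theta$ with probability $1/2$, and every $P_\theta^j$ preserves this event. Since $S_\theta\ge(1-ma)P_\theta^+Y_0$, property 2 follows.
\end{proof}

\paragraph{Defining the instances.}
Use a single prompt. Add a response $\bot$ that is always last and always fails. Policy $\pi_b$ returns $\bot$ with probability $\eta$, and otherwise a uniform response from block $b$. In instance $\theta$, draw the order from $S_\theta$. Use an independent biased coin to place the bar either just above the lowest layer or just below the lowest response of block $\theta$.

Then $\err_q(\pi_\theta)=\eta$ on every query. Every other policy has $\err_q\ge f:=\eta+(1-\eta)/L$. By choosing the bias, we can make their common failure rate equal to
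\[
g=\min\Big\{\frac f\rho,\ \eta+(1-\eta)\frac{1-1/m}2\Big\}\ge f.
\]
This gives an $(\eta,\rho)$-instance for every $\theta$.

\paragraph{Bounding the failure rate.}
Every list has the same ranking distribution in all $m$ instances; repeated responses and $\bot$ add no information. The law of $\hat\pi$ therefore does not depend on $\theta$. Averaging over $\theta$ gives $\Floor(k,\eta,\rho)\ge(1-1/m)g$. For $m=2$ we have $f\ge\max\{\eta,1/(17k^2)\}\ge(\eta+k^{-2})/18$, so
\[
\Floor(k,\eta,\rho)\ge\min\Big\{\frac{\eta+k^{-2}}{36\rho},\frac18\Big\}.
\]
For $\rho=\eta=0$, letting $m\to\infty$ gives the lower bound $1/2$. Example~\ref{ex:warm} gives the same bound for $k=2$ and every $\rho$. Theorem~\ref{thm:sharp}(i) matches both. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:sharp}}
We use the Gauss--Legendre rule for even $k$ and the Gauss--Radau rule for odd $k$.

\begin{fact}[{\cite[Section 1.4]{Gautschi}}]\label{fact:gauss}
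There is a probability measure $\nu$ on $[\lambda_k,1]$ with $\int f\,d\nu=\int_0^1f(v)\,dv$ for every polynomial $f$ of degree at most $k-1$.
\end{fact}

We prove parts (ii) and (iii) together, with $d=2$ and $d=1$ respectively. The number $d$ is how many responses of the robust policy a list must contain to be informative.

\paragraph{Defining the class.}
For $d=2$, set $v_*=\lambda_k$ and choose $t\in[\lambda_k,1/2]$ with $t>\beta$ and $\rho t<v_*$. One may take $t=\lambda_k$ if $\beta<\lambda_k$, and any $t\in(\beta,\alpha)$ otherwise. For $d=1$, choose $t\in(\beta,1)$ and set $v_*=t$. In both cases let
\[
\xi=\min\Big\{\frac{v_*-\rho t}3,\frac{t-\beta}4\Big\}>0,\qquad L=\lceil18\xi^{-2}\ln(2N)\rceil,\qquad R=CL.
\]
Take $C_0$ large enough that $C\ge\max\{k,3/\xi\}$ and $L\le N^{1/20}$.

The response set is $[R]$. A prompt is a tuple $(F_1,\dots,F_N)$ of $L$-element subsets of $[R]$. Policy $\pi_\theta$ is uniform on $F_\theta$, and $\pi_0$ is uniform on $[R]$. The coverage is $C$.

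\paragraph{Defining the utilities.}
We first define an idealized distribution for each $\theta$. Draw the sets $F_b$ independently and uniformly. Give each response outside $F_\theta$ an independent uniform score in $[0,1]$. A response fails if its score is below a value $B$, specified as follows.
\begin{itemize}
\item For $d=2$, draw $V\sim\nu$ and give every response in $F_\theta$ the score $V$. Put $B=\lambda_k+z(V-\lambda_k)$, where $z\in[0,1]$ is chosen so that $\E B=t$. This is possible because $\E V=1/2$. The utility of a response is its position in the order of scores, with ties ordered uniformly at random.
\item For $d=1$, give the responses in $F_\theta$ independent uniform scores in $[t,1]$, and put $B=t$. Utilities equal scores.
\end{itemize}
In both cases $\pi_\theta$ never fails, $B\ge v_*$ and $\E B=t$.

The number of failing responses is $\mathrm{Bin}(R-L,B)$. For $b\ne\theta$, the set $F_b$ is independent of the failing set. Apply Hoeffding's inequality with deviation $\xi/3$ to the binomial proportion and to each sample without replacement $F_b$. Since $L/R\le\xi/3$, the event
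\[
|\err_q(\pi_b)-B|\le\xi\quad\text{for all }b\ne\theta
\]
fails with probability at most $2Ne^{-2L\xi^2/9}\le N^{-3}\le\xi$.

Let $\cD_\theta$ be the idealized distribution conditioned on this event. Under $\cD_\theta$, each $b\ne\theta$ has $|\err(\pi_b)-t|\le2\xi$ and
\[
\err_q(\pi_b)\ge v_*-\xi\ge\rho(t+2\xi).
\]
So $\cD_\theta$ is a $(0,\rho)$-instance. Over $n\le N$ rounds, conditioning changes the law of the transcript by at most $1/N$ in total variation. We may therefore analyze the idealized distributions.

\paragraph{Identifying the uninformative lists.}
Utilities are almost surely distinct, so we may assume that each list has $k$ distinct responses. Let $Q$ be the uniform law on rankings when $d=2$, and the uniform law on $[0,1]^k$ when $d=1$.

If a list contains fewer than $d$ members of $F_\theta$, its feedback has law $Q$. This is clear when it contains none. When $d=2$ and it contains one, Fact~\ref{fact:gauss} shows that this response beats exactly $j$ others with probability
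\[
\int\binom{k-1}jv^j(1-v)^{k-1-j}\,d\nu(v)=\frac1k,
\]
and the other responses are exchangeable. For any list, the feedback has density at most $e^K$ with respect to $Q$. Here $K=\ln k!$ for $d=2$, and $K=-k\ln(1-t)$ for $d=1$.

\paragraph{Bounding the information.}
Fix the algorithm's internal randomness. Let $\mathbb P_0$ be the law of the transcript when prompts are drawn as above and all feedback is drawn independently from $Q$. Let $Z_{\theta,i}$ be the likelihood ratio of the idealized instance $\theta$ against $\mathbb P_0$ after $i$ rounds, stopped when it first exceeds $\sqrt N$. It is a $\mathbb P_0$-martingale with mean $1$.

Consider round $i$, and put
\[
a_\theta=N^{-1}Z_{\theta,i-1}\one[Z_{\theta,i-1}\le\sqrt N].
\]
Then $a_\theta\le N^{-1/2}$ and $\E_0\sum_\theta a_\theta\le1$. The new prompt is independent of these weights. For each $d$-element set $I\subseteq[R]$, let $M_I=\sum_\theta a_\theta\one[I\subseteq F_\theta]$. Given the past, $M_I$ has mean at most $C^{-d}\sum_\theta a_\theta$ and variance at most $C^{-d}N^{-1/2}\sum_\theta a_\theta$. Bounding the largest deviation by the root of the sum of squared deviations gives
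\[
\E_0\max_IM_I\le C^{-d}+\big(R^dC^{-d}N^{-1/2}\big)^{1/2}=C^{-d}+L^{d/2}N^{-1/4}\le2C^{-d}.
\]
The last step uses $L\le N^{1/20}$ and $C\le N^{1/10}$.

Suppose $Z_\theta$ has not stopped, and let $\ell$ be the density of the feedback in round $i$ under $\theta$. Given the list, the expected increment of $Z_\theta\ln Z_\theta$ is $Z_{\theta,i-1}\E_Q[\ell\ln\ell]$. This is zero unless the list contains $d$ members of $F_\theta$, and it is always at most $KZ_{\theta,i-1}$. A list has at most $k^2/2$ subsets of size $d$. Summing over rounds,
\[
\frac1N\sum_\theta\E_0[Z_{\theta,n}\ln Z_{\theta,n}]\le\frac{Kk^2n}{C^d}.
\]

\paragraph{Bounding the failure rate.}
Under instance $\theta$, the process $Z_\theta$ stops with probability $\E_0[Z_{\theta,n}\one[Z_{\theta,n}>\sqrt N]]$. Since $z\ln z\ge-1$, the average of this probability over $\theta$ is at most $2(Kk^2n/C^d+1)/\ln N$. The average probability that $Z_\theta$ does not stop and $\hat\pi=\pi_\theta$ is at most
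\[
\frac1N\sum_\theta\sqrt N\,\mathbb P_0[\hat\pi=\pi_\theta]=N^{-1/2}.
\]
For a uniformly random instance $\cD_\theta$, we conclude that
\[
\Pr[\hat\pi=\pi_\theta]\le\frac{2(Kk^2n/C^d+1)}{\ln N}+\frac1{\sqrt N}+\frac1N.
\]
Suppose $n\le cC^d\ln N$, with $c$ small and $C_0$ large. Then $n\le N$ and the right side is at most $(t-\beta)/4$. The expected failure rate is at least $t-2\xi-(t-\beta)/4>\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:half}}
We treat both statements at once; the first has $\kappa=1$. Let $v_0$ be the zero of $w$. Write $p_i$ for the mass of $s_i$, and put $A_i=A(s_i,p)$ and $e=\err(p)$. Under either hypothesis, $\E_q\,w(\err_q(p))=w(e)$. Since $\sum_ip_iA_i=0$ and every $A_i\le\gamma$,
\begin{equation}\label{eq:subset}
\sum_{i\in I}p_iA_i\ge-\gamma\quad\text{for every }I\subseteq[m].
\end{equation}

\paragraph{Bounding the failure rate from above.}
By \eqref{eq:success}, $w(e)\le A_m\le\gamma$, so $e\le v_0+\gamma/\kappa$. Also $e\le\err(s_1)$.

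\paragraph{Bounding the mass of one circuit.}
Fix $i\ge2$ and a query, and let $f=\err_q(s_i)$. The correct and incorrect responses of $s_i$ occupy quantile intervals of lengths $p_i(1-f)$ and $p_if$. The corresponding intervals of $s_{i-1}$ lie immediately above them. The averages of $w$ on the latter are therefore larger by at least $\kappa p_i(1-f)/2$ and $\kappa p_if/2$.

The range of $w$ has length at most $1$. So on this query, the advantage of $s_{i-1}$ exceeds that of $s_i$ by at least
\[
\frac{\kappa p_i}2\big((1-f)^2+f^2\big)-\big(\err_q(s_{i-1})-f\big).
\]
Averaging over queries gives $A_i\le\gamma+\delta-\kappa p_i/4$. Together with \eqref{eq:subset} for $I=\{i\}$, this gives $\kappa p_i^2/4\le(\gamma+\delta)p_i+\gamma$. Hence
\[
p_i\le a:=4(\gamma+\delta)/\kappa+2\sqrt{\gamma/\kappa}\qquad(i\ge2).
\]

\paragraph{Bounding the failure rate from below.}
If $p_1\ge1-\sqrt\gamma$, then $e\ge\err(s_1)-\sqrt\gamma$ and we are done. Otherwise, take the largest $i\ge2$ for which $b=\sum_{j\ge i}p_j$ exceeds $\sqrt\gamma$. Then $b\le\sqrt\gamma+a$.

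A response from any $s_j$ with $j\ge i$ has quantile at most $\err_q(p)+b$, so $A_j\le w(e)+b$. Applying \eqref{eq:subset} to $\{i,\dots,m\}$ gives $w(e)\ge-b-\gamma/b\ge-a-2\sqrt\gamma$. Therefore
\[
e\ge v_0-\frac{a+2\sqrt\gamma}\kappa\ge v_0-\frac{4\delta+8\sqrt\gamma}{\kappa^2},
\]
which completes the proof. \qed

\end{document}
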